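\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,bm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bmu}{\bm{\mu}}

\begin{document}

\title{The Soft Modes of Coupled Ising Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The TAP states that dominate the mean count in the SK model have one null
Hessian eigenvalue, split from a positive band by a projector of rank one. We
ask what becomes of it when $K$ such systems are coupled. We treat equal blocks
with equal total coupling variance, at any $0<T<T_c$, in the annealed count and
in the limit of large blocks. For weak coupling we prove that almost all TAP
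solutions obeying Plefka's condition keep one null mode per connected component
of the coupling graph. The other soft modes move upwards, by amounts comparable
to the eigenvalues of the graph Laplacian. For coupling of any strength we
obtain the exact dispersion relation of the solutions that have a Bray-Moore
field distribution in every block. On a lattice it is an acoustic branch. Its
stiffness is $\Delta(2\lambda-\Delta)/\lambda$, in terms of the Bray-Moore
parameters, and we prove that this is positive throughout the spin-glass phase.
\end{abstract}

\maketitle

The metastable states of the SK spin glass are stable in every direction but
one. Bray and Moore \cite{BM} (BM) calculated the mean number,
$\exp[N\Sigma(T)]$, of solutions of the TAP equations \cite{TAP}. Aspelmeier,
Bray and Moore \cite{ABM} (ABM) later found that the Hessian of these solutions
has a positive band and one isolated eigenvalue, which vanishes for
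$N\to\infty$. The solutions then occur as pairs of a minimum and an index-one
saddle, as was also seen numerically in Ref.~\cite{CGP}. Parisi and Rizzo
\cite{PR} traced the null eigenvalue to the breaking of the BRST supersymmetry
and noted the analogy with a Goldstone mode.

There is just one isolated eigenvalue because the Onsager term depends on one
self-overlap $q$, and so adds a projector of rank one to the Hessian. In a
system with spatial structure, each region has its own self-overlap and its own
projector. Take $K$ independent SK systems. A typical solution has $K$ null
modes, and in the ABM picture every index from $0$ to $K$ is common. Now couple
the systems. Do the $K$ modes stay at zero, and if not, which way do they move?
The symmetry argument protects one of them and does not fix the sign of the
others. Nor does the Morse theorem, which allows saddles of index $j$ to cancel
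against saddles of index $j+1$ for any $j$. If the modes moved down, typical
solutions would be unstable, and the conclusion that the BM count is a count of
minima would be peculiar to infinite-range interactions. We shall show that
they move up, and that the isolated eigenvalue is the end point of an acoustic
branch.

Later work on the soft mode has kept to a single block. It includes the
extension to vector spins \cite{YM}, the two-group description \cite{MLC,DL},
and a superspace treatment of the modulus of the determinant \cite{KD}.
Rigorous results cover the determinant \cite{FMM,BCG}, the Hessian at
Bolthausen's approximate solutions \cite{GSS}, and a supersymmetric count for
the generalized TAP free energy \cite{Bou}. We know of no earlier treatment of
the dispersion of the soft mode. Its sign will turn on the inequality
$2\lambda>\Delta$ between two BM parameters, which we prove for all $T<T_c$.

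We use a multi-species model \cite{BCMT} with $K$ blocks of $n$ spins, $N=Kn$.
Sites $i,j$ belong to blocks $s,t$. Let $S$ be a symmetric $K\times K$ matrix
with non-negative entries, positive diagonal and unit row sums. Its eigenvalues
are $1=\theta_1\ge\dots\ge\theta_K$, and $I-S$ is the Laplacian of the coupling
graph. Fix $\beta=1/T>1$ and put $V=\beta^2S$. The symmetric matrix $W=\beta J$
has independent centred Gaussian entries of variance $(1+\delta_{ij})V_{st}/n$.
(We keep the diagonal entries, as in Ref.~\cite{BCG}.) Write
\[
h=\tanh^{-1}m,\qquad w=1-m^2,\qquad q_s=\av{m^2}_s,\qquad P=Vq,
\]
where $\av{\cdot}_s$ is the average over block $s$. Without its subscript, the
bracket denotes the vector of these averages. The TAP free energy, times
$\beta$, is
\begin{equation}
F=-\frac12m^TWm-\frac n4\av{w}^TV\av{w}
+\sum_i\Big(\frac12\ln w_i+m_ih_i-\ln2\Big).
\end{equation}
Its gradient and Hessian are
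\begin{align}
G_i&=h_i+(V\av w)_s\,m_i-(Wm)_i,\\
A_{ij}&=\big[1/w_i+(V\av w)_s\big]\delta_{ij}-W_{ij}-\frac2nV_{st}m_im_j .
\end{align}
Let $E_1\le E_2\le\dots$ be the eigenvalues of $A$.

The \emph{profile} $\bmu=(\mu_1,\dots,\mu_K)$ of a solution lists the
distributions of $h$ in the blocks. Profiles carry the Wasserstein-1 topology.
A profile is \emph{physical} if $V\diag\av{w^2}$ has spectral radius at most
one, and \emph{strictly physical} if the radius is less than one. For $K=1$ the
first condition is Plefka's \cite{Plefka}, $x_p\equiv1-\beta^2\av{w^2}\ge0$.
All our counts are annealed. We say that \emph{almost all} solutions in a class
have a property if, for some $c>0$ and all large $n$, the mean number of
exceptions is at most $e^{-cn}$ times the mean number in the class. The matrix
$S$ is held fixed in this limit.

For one block, the BM complexity $\Sigma(T)$ is the maximum, over distributions
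with $x_p\ge0$, of
\begin{equation}
\Sigma_1[\mu]=\frac{\Delta^2}{\beta^2}-\KL(\mu|\gamma_P),\qquad
\Delta=\frac{\av{hm}}{2q}-\frac{\beta^2}2(1-q).
\label{S1}
\end{equation}
Here $\gamma_P$ is the centred Gaussian density of variance $P=\beta^2q$, and
$\KL$ is the relative entropy. We call any maximizer a \emph{BM distribution}.
We shall see that it has the familiar form
\begin{equation}
\mu(dh)\propto\exp\big(\lambda m^2-Px^2/2\big)\,dh,\qquad x=(h-\Delta m)/P,
\label{mu}
\end{equation}
and that $x_p>0$. Given such a $\mu$, set
\begin{equation}
g=\frac{w}{1+Bw},\qquad E=\beta^2\av{w-g}-B .
\label{EB}
\end{equation}
On the interval of $B>-1$ where $\beta^2\av{g^2}<1$, the function $E(B)$
decreases from a value $E_*>0$ to $-\infty$, and $E(0)=0$. We may therefore
define, for $E<E_*$ and $|\theta|\le1$,
\begin{equation}
\Lambda(E,\theta)=\frac{(1-\beta^2\theta\av{gmx})^2}{\av{gm^2}}
+\beta^4\theta^2\Big(\frac{\av g}{P}-\av{gx^2}\Big)-2\beta^2\theta .
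\label{disp}
\end{equation}
This will turn out to be strictly decreasing in $E$. Let $\Omega(\theta)$ be
its zero, or $E_*$ if it has none. In the notation of ABM,
$\Lambda(0,1)=1/H-2\beta^2$, so their null eigenvalue is the statement
$\Omega(1)=0$. Our two results are the following.

\medskip\noindent\textbf{Theorem 1.} \emph{Let $\beta>1$ and let $\mu$ be a BM
distribution. Then $\Omega(\theta)>0$ for $-1\le\theta<1$, and}
\begin{equation}
\Omega(\theta)=D\,(1-\theta)+O\big((1-\theta)^2\big),\qquad
D=\frac{\Delta(2\lambda-\Delta)}{\lambda},\qquad 0<D<\Delta .
\label{stiff}
\end{equation}
\emph{Take any $S$, any $E<E_*$ different from all the $\Omega(\theta_j)$, and
any sufficiently small neighbourhood $O$ of $(\mu,\dots,\mu)$. The mean number
of solutions with profile in $O$ is at least $\exp[N\Sigma(T)-o(N)]$. Almost
all of them have exactly $\#\{j:\Omega(\theta_j)<E\}$ Hessian eigenvalues below
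$E$.}

\medskip\noindent\textbf{Theorem 2.} \emph{For every $\beta>1$ there are
positive constants $\epsilon,c,C,E_0$, independent of $K$ and $S$, with the
following property. If $S_{ss}\ge1-\epsilon$ for all $s$, then for every
$\eta>0$ almost all physical solutions satisfy}
\begin{equation}
c\,(1-\theta_j)-\eta\le E_j\le C\,(1-\theta_j)+\eta\quad(1\le j\le K),
\qquad E_{K+1}\ge E_0 .
\label{two}
\end{equation}
\emph{If the BM distribution is unique, $c$ and $C$ can be brought arbitrarily
close to $D$ by decreasing $\epsilon$.}
\medskip

In both settings there is one null mode for each connected component of the
graph. On a connected graph, however weak its links, almost all solutions have
index zero or one. As an example, put the blocks on a periodic $d$-dimensional
lattice, with $S_{ss}=1-\epsilon$ and weight $\epsilon/2d$ on each bond. Then
$1-\theta\simeq\epsilon k^2/2d$ at small wave vector $k$, and
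$\Omega\simeq\epsilon Dk^2/2d$. Let $n\to\infty$, then let the lattice grow,
and then let $E\to0$. For the solutions of Theorem 1, the number of eigenvalues
below $E$ per block is asymptotic to
\begin{equation}
\frac{\omega_d}{(2\pi)^d}\Big(\frac{2dE}{\epsilon D}\Big)^{d/2},
\end{equation}
where $\omega_d$ is the volume of the unit ball. The gap of the SK Hessian is
thus filled by a Debye spectrum. For small $\epsilon$, Theorem 2 gives the same
law, up to constant factors, for almost all physical solutions.

We begin the proofs with the properties of one block. The inequality $x_p>0$
for the BM solution was reported in Ref.~\cite{CLPR}. We need a proof of it for
every maximizer and every temperature.

\medskip\noindent\textbf{Lemma 1.} \emph{For $\beta>1$ the BM distributions
form a non-empty compact set, and $\Sigma(T)>0$. Each has the form (\ref{mu}),
with $\lambda=\Delta+\frac12\beta^2(\av{x^2}-1/P)$, and satisfies}
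\begin{equation}
x_p>0,\qquad 0<\Delta/2<\lambda<\Delta,\qquad
\beta^2\lambda\av{wm^2}<\Delta .
\label{ineq}
\end{equation}

To prove this, note that $\Sigma_1[\mu]$ is the maximum over a free variable
$\Delta$ of
\begin{equation}
\Psi(\mu,\Delta)=\Delta\Big(\frac{\av{hm}}P-\av w\Big)
-\frac{\Delta^2}{\beta^2}-\KL(\mu|\gamma_P).
\end{equation}
We remove the constraint $x_p\ge0$ by using the form of the determinant in
Refs.~\cite{BM,BCG}. Put
\[
\hat\Sigma[\mu]=\Sigma_1[\mu]+\min_{B\ge0}\Phi(B),\qquad
\Phi(B)=\av{\ln(1+Bw)-Bw}+\frac{B^2}{2\beta^2}.
\]
Since $\Phi'=B(\beta^{-2}-\av{wg})$, the minimizing $B$ is unique. It is zero
if $x_p\ge0$, and otherwise it solves $\beta^2\av{wg}=1$. Thus
$\hat\Sigma\le\Sigma_1$, with equality when $x_p\ge0$. The maximizers of
$\hat\Sigma$ will be the BM distributions once we show that they exist and have
$x_p>0$. Whenever $1-\Delta w>0$ $\mu$-almost everywhere, expanding the
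Gaussian gives
\begin{equation}
\Psi(\mu,\Delta)+\Phi(-\Delta)
=-\Big\langle\ln\frac{\mu(h)}{(1-\Delta w)\gamma_P(h-\Delta m)}\Big\rangle .
\label{KLid}
\end{equation}

We first show that $\sup\hat\Sigma>0$, with a trial distribution modelled on
the solution of Sommers \cite{Sommers}. Given $P>0$ and $\Delta\ge0$, draw $z$
from $\gamma_P$ and let $h$ be the root of $h-\Delta\tanh h=z$ that has the sign
of $z$. The right side of Eq.~(\ref{KLid}) vanishes for this distribution. The
quantity $P\av{w^2}-q$ is positive at $\Delta=0$, by the Gaussian Poincar\'e
inequality. It decreases strictly to $-1$ as $\Delta$ grows, so it has a unique
zero $\Delta(P)>0$, continuous in $P$. There $P/q=1/\av{w^2}$. This ratio
diverges as $P\to\infty$, and tends to $1$ as $P\to0$ because $q\le P$. We can
therefore choose $P$ to make it $\beta^2$. Then $x_p=0$ and
\[
\hat\Sigma\ge\Psi=-\Phi(-\Delta)>\tfrac12\Delta^2(\av{w^2}-\beta^{-2})=0 .
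\]

Next let $\mu$ be arbitrary, with $\Delta$ given by Eq.~(\ref{S1}). If
$\Delta\le0$, the denominator in Eq.~(\ref{KLid}) is a probability density, and
the choice $B=-\Delta$ gives $\hat\Sigma\le0$. So $\hat\Sigma>0$ requires
$\Delta>0$. With $\sigma^2=\av{h^2}/P$, the Cauchy-Schwarz inequality and the
Gaussian bound on the entropy give
\[
-\beta\le2\Delta/\beta\le\sigma-\beta(1-q),\qquad
\KL\ge\tfrac12(\sigma^2-1)-\ln\sigma\ge\tfrac12(\sigma-1)^2 .
\]
If $\Delta>0$ and $\beta(1-q)\ge1$, these imply $\Sigma_1\le0$. Hence
$\hat\Sigma>0$ also requires $q>1-T$. For every $\mu$ and every $\Delta'$, the
same bounds and $\Psi(\mu,\Delta')=\Sigma_1-(\Delta'-\Delta)^2/\beta^2$ give
\begin{equation}
\Psi(\mu,\Delta')\le C-c\,(\av{h^2}+\Delta'^2).
\label{coer}
\end{equation}
Sets with bounded $\av{h^2}$ are compact, and $\hat\Sigma$ is upper
semicontinuous on them when $q\ge1-T$. The maximizers therefore form a
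non-empty compact set.

The first variation at a maximizer $\mu$ gives
$\mu(dh)\propto(1+Bw)\exp(\lambda m^2-Px^2/2)\,dh$, where
\begin{equation}
\Delta=\beta^2(\av{mx}-\av w),\qquad B=\beta^2\av{w-g},\qquad
\lambda=\Delta+B+\tfrac12\beta^2(\av{x^2}-1/P).
\label{saddle}
\end{equation}
Indeed, let $\mu'$ be the distribution of this form with parameters computed
from $\mu$. By concavity of the entropy, the derivative of $\hat\Sigma$ along
the segment from $\mu$ to $\mu'$ is at least $\KL(\mu|\mu')$, so $\mu=\mu'$.
Equations (\ref{saddle}) are the saddle-point equations of BM.

The inequalities (\ref{ineq}) now come from four integrations by parts. Define
\[
\tilde\Delta=\Delta+B,\qquad 2\ell=2\lambda-\tilde\Delta^2/P,\qquad
v=g\,(\tilde\Delta x+2\lambda m),\qquad \kappa=m-hw,
\]
and $\partial=(1+Bw)^{-1}d/dh$. Then $\partial m=g$,
$\partial x=(1-\tilde\Delta g)/P$ and $\av{\partial\phi}=\av{(x-v)\phi}$. The
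choices $\phi=m$ and $\phi=x$ give
\begin{equation}
\av{mv}=\av{mx}-\av g,\qquad
\av{xv}=\av{x^2}-1/P+\tilde\Delta\av g/P .
\label{ibp}
\end{equation}
By Eq.~(\ref{saddle}), $\av{mv}=\tilde\Delta/\beta^2$ and
$\av{xv}=2(\lambda-\tilde\Delta)/\beta^2+\tilde\Delta\av g/P$. We can also
write
\[
v=\frac{\tilde\Delta}P\,g\,(h+Bm)+2\ell gm,\qquad
g\,(h+Bm)=m-\frac{\kappa}{1+Bw},
\]
so the value of $\av{mv}$ implies
$2\ell\av{gm^2}=(\tilde\Delta/P)\av{m\kappa/(1+Bw)}$. The ratio
$\kappa/m=1-2h/\sinh2h$ is positive and increases with $|h|$. Hence $\ell>0$,
and $v$ has the sign of $m$.

The third choice is $\phi=(1+Bw)v$, for which
$\partial\phi=-2mv+\tilde\Delta w/P+2\ell wg$. Inserting the values of
$\av{mv}$ and $\av{xv}$, we find
\begin{equation}
2\ell\,(\beta^{-2}-\av{wg})=\av{v^2}-\frac{\av{mv}^2}q
+B\,\Big\langle wv^2+\frac{v\,(\kappa+\Delta wm)}P\Big\rangle .
\label{third}
\end{equation}
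The right side is strictly positive, since $\Delta>0$ and $v$ is not
proportional to $m$. Thus $\beta^2\av{wg}<1$, which forces $B=0$ and $x_p>0$.

With $B=0$, the fourth choice $\phi=\kappa$ gives
$\av{x\kappa}=2\av{hmw}+\av{\kappa v}$. We evaluate $\av{hv}$ twice, first with
$h=Px+\Delta m$ and then with $hw=m-\kappa$:
\[
2q(\lambda-\Delta)+\Delta\av{mx}=\av{hv}
=\Delta\av{mx}-\Delta\av{x\kappa}+2\lambda\av{hmw}.
\]
Since $q-\av{hmw}=\av{m\kappa}$, this says that
\begin{equation}
2(\Delta-\lambda)\av{m\kappa}=\Delta\av{\kappa v}.
\end{equation}
Now $\kappa/m$ increases with $|h|$, while $v/m=(\Delta/P)hw/m+2\ell w$
decreases. Chebyshev's inequality for the weight $m^2\mu/q$ gives
$0<\av{\kappa v}<\av{m\kappa}\av{mv}/q=\av{m\kappa}\Delta/P$. Therefore
\[
0<2(\Delta-\lambda)<\Delta^2/P<2\lambda ,
\]
where the last step is $\ell>0$. This proves $\Delta/2<\lambda<\Delta$.

Finally, $\lambda<\Delta$ means $\av{x^2}<1/P$, so
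$(1-q+\Delta/\beta^2)^2=\av{mx}^2<\beta^{-2}$ and hence $\Delta(1-q)<1/4$. Also
$\av{wm^2}\le q(1-q)$ and $2\ell\av{wm^2}<\av{mv}=\Delta/\beta^2$. It follows
that $2\lambda\av{wm^2}<(\Delta/\beta^2)[1+\Delta(1-q)]$, which completes the
proof of Lemma 1.

We turn to the coupled system. From here on all profiles have $q_s\ge q_0$ for a
fixed $q_0>0$. This holds near $(\mu,\dots,\mu)$. It also holds for all
physical profiles at weak coupling, since they obey $V_{ss}(1-q_s)^2\le1$. An
event is \emph{overwhelming} if its probability is at least $1-e^{-cn}$ for
large $n$. We write $a\approx b$ if $|a-b|\le\eta$ is overwhelming for every
fixed $\eta>0$. We first need the Hessian without projector or conditioning.

\medskip\noindent\textbf{Lemma 2.} \emph{Let $g_1,\dots,g_N$ be positive and
bounded above, with the spectral radius of $V\diag\av{g^2}$ bounded by a
constant less than one. Put $Y=\diag[1/g_i+(V\av g)_s]-W$. Then $Y\ge c_0>0$
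with overwhelming probability. Moreover, for deterministic unit vectors $a,b$,}
\begin{equation}
a^TY^{-1}b\approx a^Tg\,b,\qquad \frac1n\Tr_sY^{-1}\approx\av g_s,\qquad
\frac1n\ln\det(gY)\approx\frac12\av g^TV\av g .
\label{rm}
\end{equation}
\emph{Here $\Tr_s$ is the trace over block $s$, and all estimates are uniform
in $g$.}
\medskip

For the lower bound, consider vectors $\psi$ with given block norms
$\av{\psi^2}=p$. We compare the Gaussian processes $\psi^TW\psi/n$ and
$2\sum_s(Vp)_s^{1/2}\av{z\psi}_s$, where the $z_i$ are independent standard
normal variables. If $\av{\psi\psi'}=p'$, the mean square increment of the
second exceeds that of the first by $(4/n)(p-p')^TV(p-p')$. This is
non-negative because $p'_s\le p_s$ and $V_{st}\ge0$. By the Sudakov-Fernique
inequality \cite{AT}, replacing the first process by the second can only
increase the mean supremum of $-\psi^TY\psi/n$.

Let $u=(I-V\diag\av{g^2})^{-1}\mathbf1$, and define $g'$ by
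$1/g'_i=1/g_i-\eta u_s$. We have
$2(Vp)_s^{1/2}z_i\psi_i\le(Vp)_s\,g_i'z_i^2+\psi_i^2/g'_i$. The mean supremum
is therefore at most
\[
\sum_sp_s\big[(V\av{g'-g})_s-\eta u_s\big]=\sum_sp_s\,[-\eta+O(\eta^2)] .
\]
Fix a small $\eta$ and apply Gaussian concentration. A finite net of values of
$p$ suffices, because shrinking the blocks of $\psi$ to a nearby net point
lowers the diagonal part of $\psi^TY\psi/n$ and changes the rest only slightly.
This gives $Y\ge c_0$.

The same argument, with a net in $\sqrt\tau$, bounds from below all the
matrices $Y_\tau=\diag(1/g+\tau V\av g)-\sqrt\tau\,W$, $0\le\tau\le1$, at once.
Let $X=Y_\tau^{-1}$ and $\chi_s=n^{-1}\Tr_sX$. In every expectation we insert a
Lipschitz cutoff that equals one if all $Y_\tau\ge c_0$ and vanishes unless all
$Y_\tau\ge c_0/2$. Its derivative contributes exponentially small errors.
Gaussian integration by parts gives
\begin{align*}
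\frac d{d\tau}\EE X&=\EE\big[X\diag\big(V(\chi-\av g)\big)X\big]+o(1),\\
\frac d{d\tau}\frac1n\EE\ln\det(gY_\tau)
&=\EE\big[\chi^TV\av g-\tfrac12\chi^TV\chi\big]+o(1),
\end{align*}
where the errors are small in operator norm after integration over $\tau$. The
left sides of Eq.~(\ref{rm}), and their analogues for $Y_\tau$, are Lipschitz
functions of $W$ on the convex set where all $Y_\tau\ge c_0/2$. They therefore
concentrate. Since $X=g$ at $\tau=0$, Gronwall's inequality applied to the
first equation gives $\|\EE X-g\|\to0$. The second then gives the determinant,
and Lemma 2 follows.

We next condition on $G=0$, which reads $Wm=y$ with $y_i=h_i+(V\av w)_sm_i$.
The covariance of $Wm$ is $\Gamma_{ij}=P_s\delta_{ij}+V_{st}m_im_j/n$. From
$a^T\Gamma a=(2n)^{-1}\sum_{ij}V_{st}(a_im_j+a_jm_i)^2$ we get
$\min_sV_{ss}q_s\le\Gamma\le2\beta^2$. For any profile, define $\alpha$,
$\Delta$ and $x$ by
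\begin{equation}
\Delta=V\alpha,\qquad x=(h-\Delta_sm)/P_s,\qquad
\alpha_s=\av{mx}_s-\av w_s .
\label{alpha}
\end{equation}
This is a linear system for $\alpha$. Its matrix, $\diag P+(\diag q)V$, is
similar to the strictly diagonally dominant matrix $\diag P+V\diag q$, so it is
invertible. Substitution shows that $\Gamma x=y$.

Put $\cT(a)_{ij}=V_{st}(a_im_j+m_ia_j)/n$, a matrix of rank at most $2K$.
Gaussian regression gives $W=W_\perp+\cT(\xi)$, where $\xi=\Gamma^{-1}Wm$ has
covariance $\Gamma^{-1}$ and is independent of $W_\perp$. The conditioned
Hessian can thus be realized as
\begin{equation}
A=\diag(1/w+V\av w)-W_\perp-\cT(x)-\cT(m).
\label{cond}
\end{equation}

We call $(E,B)$, with $B\in(-1,\infty)^K$, \emph{admissible} for a profile if
\begin{equation}
B=V\av{w-g}-E\,\mathbf1,\qquad g=w/(1+B_sw),
\label{adm}
\end{equation}
and $V\diag\av{g^2}$ has spectral radius less than one. For a strictly physical
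profile, $(0,0)$ is admissible. For an admissible pair we define a quadratic
form on $\mathbb R^K$ by
\begin{align}
\cQ_E(r)&=\sum_s\Lambda_s\big(r_s,(Vr)_s\big),\nonumber\\
\Lambda_s(r,R)&=\min_{\av{m\psi}_s=r}\av{\psi^2/g-2Rx\psi}_s
+\frac{\av g_sR^2}{P_s}-2rR .
\label{Q}
\end{align}
The minimum is over functions $\psi(h)$. It is attained at $\psi=g(Rx+bm)$,
with the Lagrange multiplier $b$ fixed by the constraint, and it equals
$(r-R\av{gmx}_s)^2/\av{gm^2}_s-R^2\av{gx^2}_s$.

\medskip\noindent\textbf{Lemma 3.} \emph{Let $(E,B)$ be admissible for $\bmu$,
with $\cQ_E$ non-singular, and let $M<\infty$. Uniformly over $m$ with profile
close enough to $\bmu$ and $|h|^2\le Mn$, the following holds with overwhelming
probability. The matrix (\ref{cond}) has as many eigenvalues below $E$ as
$\cQ_E$ has negative eigenvalues. If $(E,B)=(0,0)$, then also
$n^{-1}\ln|\det(wA)|\approx\frac12\av w^TV\av w$.}
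\medskip

By the implicit function theorem we can adjust $B$ slightly so that
Eq.~(\ref{adm}) holds for the profile of $m$ itself. The diagonal matrix in
$A-E$ is then $\mathcal D=\diag(1/g+V\av g)$, and Lemma 2 applies to
$Y=\mathcal D-W$. Fix $r$, put $R=Vr$, and for a matrix $Z$ and a vector $a$
define
\[
\cG_Z(a)=\frac1n\min_{\av{m\psi}=r}
\big[\psi^T(\mathcal D-Z)\psi-2a\cdot\psi\big].
\]
On the constraint set, $\psi^T\cT(a)\psi=2(Ra)\cdot\psi$, where
$(Ra)_i=R_sa_i$. On the subspace $r=0$, the forms $A-E$, $Y$ and
$\mathcal D-W_\perp$ therefore coincide, and they are at least $c_0$. Call
their inverse on that subspace $X_0$. The Schur complement of $(A-E)/n$ with
respect to the subspace is the form $\cG_{W_\perp}(Rx)-2r\cdot R$. We must show
that it is close to $\cQ_E(r)$.

Let $\psi_*$ be the minimizer in $\cG_{W_\perp}(Rx)$. Completing the square,
\begin{equation}
\cG_W(Rx)=\cG_{W_\perp}(Rx+R\xi)=\cG_{W_\perp}(Rx)
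-\frac2n\psi_*\cdot R\xi-\frac1n(R\xi)^TX_0(R\xi).
\label{square}
\end{equation}
Both $\psi_*$ and $X_0$ are independent of $\xi$. Let $\psi_0$ be the vector
that satisfies the constraint and is proportional to $gm$ in each block. Then
$\psi_*=\psi_0+X_0[Rx-(\mathcal D-W_\perp)\psi_0]$, and $\mathcal D\psi_0$ has
bounded entries, so $|\psi_*|^2=O(n)$. The term linear in $\xi$ is therefore
$\approx0$. Next, $X_0-Y^{-1}$ and $\Gamma^{-1}-\diag(1/P_s)$ have bounded norm
and rank. Concentration of Gaussian quadratic forms and Lemma 2 give
$n^{-1}(R\xi)^TX_0(R\xi)\approx\sum_s\av g_sR_s^2/P_s$. Lastly, Lagrange
multipliers express $\cG_W(Rx)$ through the matrix elements of $Y^{-1}$ between
the block components of $m$ and $x$. By Lemma 2 we may replace $Y^{-1}$ there by
$g$, which produces the minima in Eq.~(\ref{Q}).

The Schur complement is thus $\approx\cQ_E$, evaluated at the profile of $m$.
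This form depends continuously on the profile, so the count of eigenvalues
follows. For $E=0$, the ratio $\det A/\det Y$ is the ratio of the determinants
of two Schur complements. These are close to the non-singular forms $\cQ_0$ and
$\sum_sr_s^2/\av{wm^2}_s$. Lemma 2 now gives the determinant, and Lemma 3 is
proved.

To pass from the conditioned matrix to the count of solutions, let $\cN(O)$ be
the number of physical solutions with profile in $O$. Define
\begin{equation}
\Sigma_V[\bmu]=U-\sum_s\KL(\mu_s|\gamma_{P_s}),\qquad
U=\frac12\alpha^TV\alpha+\sum_s\frac{q_s\Delta_s^2}{2P_s}.
\end{equation}

\medskip\noindent\textbf{Lemma 4.} \emph{(a) For closed $O$,
$\limsup n^{-1}\ln\EE\cN(O)$ is at most the supremum of $\Sigma_V$ over the
physical profiles in $O$. (b) If $\bmu$ is strictly physical and
$\Sigma_V[\bmu]$ is finite, then $\liminf n^{-1}\ln\EE\cN(O)\ge\Sigma_V[\bmu]$
for every neighbourhood $O$ of $\bmu$. (c) Suppose also that $(E,B)$ is
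admissible for $\bmu$ and $\cQ_E$ is non-singular. For small $O$, the mean
number of solutions in $O$ that violate the eigenvalue count of Lemma 3 is at
most $\exp[n(\Sigma_V[\bmu]-c)]$ for large $n$.}
\medskip

We use the Kac-Rice formula \cite{AW} in the variables $h_i$. From
Eq.~(\ref{alpha}),
$y^T\Gamma^{-1}y/n=\sum_s\av{h^2}_s/P_s+\av w^TV\av w-2U$. Also $\det\Gamma$
equals $\prod_sP_s^n$ up to bounded factors. Hence
\begin{equation}
\EE\cN(O)=\int_Odh\,\rho(h)\,\EE\mathcal Z,\qquad
\rho=e^{nU+O(1)}\prod_i\gamma_{P_s}(h_i),\qquad
\mathcal Z=|\det(wA)|\,e^{-n\av w^TV\av w/2},
\label{KR}
\end{equation}
where the integral is over physical profiles and $A$ is given by
Eq.~(\ref{cond}). To count solutions whose Hessian has some property, one
multiplies $\mathcal Z$ by its indicator. We claim that, uniformly over
physical $m$,
\begin{equation}
(\EE\mathcal Z^2)^{1/2}\le(1+|h|^2)^Ce^{o(n)} .
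\label{Z2}
\end{equation}

We prove this by regularizing the logarithm, as in Refs.~\cite{FMM,BBM}. For
$E=-\eta<0$, Brouwer's theorem gives a solution $B\in[\eta,\eta+\beta^2]^K$ of
Eq.~(\ref{adm}). It obeys
$B-\eta\mathbf1=V\diag\av{wg}B\ge V\diag\av{g^2}B$, so it is admissible, with
spectral radius at most $\beta^2/(\eta+\beta^2)$. Furthermore, $B\to0$
uniformly as $\eta\to0$. Otherwise, by compactness of the distributions of $w$
on $[0,1]$, a physical limit would have $B=Vb\neq0$ with $b_s=B_s\av{wg}_s$.
Then $b^TVb=\sum b_s^2/\av{wg}_s>\sum b_s^2/\av{w^2}_s$, the sums running over
$b_s>0$, and this contradicts the bound on the spectral radius.

Let $Y=\diag(1/w+V\av w)-W$ and $\tilde Y=\sqrt w\,Y\sqrt w$. By Lemma 2,
$Y+\eta\ge c_0$ with overwhelming probability. We also have
$Y\ge1/w-\|W\|$. A convex combination of the two bounds gives
$\tilde Y+\eta w\ge\eta'$ for some $\eta'>0$ depending on $\eta$. Lemma 2 at
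$E=-\eta'$ gives $\tilde Y\ge-\eta'$. With $f(t)=\ln\max(|t|,\eta')$,
monotonicity of eigenvalues then yields
\[
\Tr f(\tilde Y)\le\ln\det(\tilde Y+\eta w)
\le\tfrac n2\av w^TV\av w+n\,o_\eta(1)
\]
with overwhelming probability, where $o_\eta(1)\to0$ as $\eta\to0$. The
function $\Tr f(\tilde Y)$ has a Lipschitz constant independent of $n$ in the
standardized entries of $W$. The same bound therefore holds for its exponential
moments, up to constant factors. The matrix $\sqrt w\,A\sqrt w$ differs from
$\tilde Y$ by a matrix of rank at most $2K$. By interlacing, this changes
$\Tr f$ by at most $C\ln[(2+\|W\|+|h|)/\eta']$. H\"older's inequality now gives
Eq.~(\ref{Z2}).

Since $|y|\ge|h|$ and $\Gamma\le2\beta^2$, we have
$\rho\le C^n\exp(-|h|^2/4\beta^2)$. The region $|h|^2>Mn$ is thus negligible at
any prescribed exponential rate if $M$ is large. The remaining profiles form a
compact set on which $U$ and $P$ are continuous. Cover it by small
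neighbourhoods in which these are nearly constant, and apply Sanov's theorem in
each. This proves (a). For (c), the Cauchy-Schwarz inequality, Eq.~(\ref{Z2})
and Lemma 3 supply an extra factor $e^{-cn}$, with $c$ unchanged as $O$
shrinks. The claim then follows from upper semicontinuity of $\Sigma_V$.

For (b), suppose first that $\cQ_0$ is non-singular. Lemma 3 gives
$\EE\mathcal Z\ge e^{-o(n)}$ near $\bmu$. Changing measure in Eq.~(\ref{KR}) to
independent $h_i$ drawn from $\mu_s$, and using the law of large numbers, gives
the bound. In general, replace each $\mu_s$ by $(1-\tau)\mu_s+\tau\mu'$, with
$\mu'$ uniform on $[h_0,h_0+1]$. Then $\det\cQ_0$ is a rational function of
$\tau$. It is non-zero at $\tau=1$ if $h_0$ is large, because the terms
$r_s^2/\av{wm^2}_s$ dominate. It is therefore non-zero for all small $\tau>0$.
Letting $\tau\to0$ and using concavity of the entropy completes the proof of
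Lemma 4.

It remains to find the spectrum of $\cQ_E$. Consider first its dependence on
$E$. By Eq.~(\ref{adm}), $-\partial_EB=u=(I-V\diag\av{g^2})^{-1}\mathbf1$. Since
$1/g=1/w+B_s$,
\begin{equation}
-\partial_E\cQ_E(r)=\sum_su_s\Big(\av{\psi^2}_s
-\frac{\av{g^2}_sR_s^2}{P_s}\Big)\ge\sum_s\frac{r_s^2}{q_s},
\label{dE}
\end{equation}
where $\psi$ is the minimizer in Eq.~(\ref{Q}). The inequality follows from the
Cauchy-Schwarz bounds $\av{\psi^2}_s\ge r_s^2/q_s$ and
$R_s^2/P_s\le\sum_tV_{st}r_t^2/q_t$, together with
$u-V\diag\av{g^2}u=\mathbf1$.

Now take $E=0$ and a \emph{stationary} profile. By this we mean that each
$\mu_s$ has the form (\ref{mu}), with parameters $P_s$, $\Delta_s$,
$\lambda_s$, and that
\begin{equation}
2\lambda-\Delta=V\zeta,\qquad \zeta_s\equiv\alpha_s+\av{x^2}_s-1/P_s .
\label{stat}
\end{equation}
Equations (\ref{ibp}) hold in each block, with $B=0$ and
$v=w(\Delta_sx+2\lambda_sm)$. The first gives $\av{mv}_s=\alpha_s$. At
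$(r,R)=(\alpha_s,\Delta_s)$, the minimizer in Eq.~(\ref{Q}) is therefore $v$,
with multiplier $b=2\lambda_s$. Using the second of Eqs.~(\ref{ibp}), we find
at this point
\begin{equation}
\tfrac12\partial_r\Lambda_s=2\lambda_s-\Delta_s=(V\zeta)_s,\qquad
\tfrac12\partial_R\Lambda_s=-\av{xv}_s+\frac{\av w_s\Delta_s}{P_s}-\alpha_s
=-\zeta_s .
\label{grad}
\end{equation}
The gradient of $\cQ_0$ at $\alpha$ is $2V\zeta-2V\zeta=0$. This is the null
mode.

To find the other modes we modulate this one, as in the ground-state
substitution for a Schr\"odinger operator. Put $r_s=\alpha_sf_s$. Then
$(r_s,R_s)=f_s(\alpha_s,\Delta_s)+(0,e_s)$, where
$e_s=\sum_tV_{st}\alpha_t(f_t-f_s)$. Since $\Lambda_s$ is a quadratic form,
Eq.~(\ref{grad}) gives
\[
\Lambda_s(r_s,R_s)=f_s^2\big[\alpha_s(V\zeta)_s-\Delta_s\zeta_s\big]
-2f_s\zeta_se_s+\Lambda_s(0,1)\,e_s^2 .
\]
Summing over $s$ and using the symmetry of $V$, we obtain the central identity
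\begin{equation}
\cQ_0(\alpha f)=\sum_{s,t}V_{st}\,\zeta_s\alpha_t\,(f_s-f_t)^2
+\sum_s\Lambda_s(0,1)\,e_s^2 .
\label{elastic}
\end{equation}
This is an elastic energy, with a stretching term and a bending term.

We can now prove Theorem 1. The profile $(\mu,\dots,\mu)$ is strictly physical
and stationary, with $\alpha=\Delta/\beta^2$, $\zeta=(2\lambda-\Delta)/\beta^2$
and $\Sigma_V=K\Sigma(T)$. Equation (\ref{EB}) supplies an admissible pair for
each $E<E_*$. The matrix of $\cQ_E$ is a polynomial in $S$, with eigenvalues
$\Lambda(E,\theta_j)$. The calculation in Eq.~(\ref{dE}) gives
$-\partial_E\Lambda\ge1/q$ for $|\theta|\le1$.

At $E=0$, the function
$\alpha^2\Lambda(0,\theta)=\Lambda_s(\alpha,\theta\Delta)$ is quadratic in
$\theta$. By Eq.~(\ref{grad}) it vanishes at $\theta=1$ with slope
$-2\zeta\Delta$, and at $\theta=0$ it equals $\alpha^2/\av{wm^2}$. Hence
\begin{equation}
\Lambda(0,\theta)=(1-\theta)\left[\frac{1-\theta}{\av{wm^2}}
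+2\beta^2\theta\,\frac{2\lambda-\Delta}\Delta\right].
\end{equation}
This is positive for $0\le\theta<1$ because $2\lambda>\Delta$. It is positive
for $-1\le\theta<0$ because $1-\theta\ge2|\theta|$ and, by Eq.~(\ref{ineq}),
$\beta^2(2\lambda-\Delta)/\Delta<\beta^2\lambda/\Delta<1/\av{wm^2}$. Thus
$\Omega(1)=0$ and $\Omega(\theta)>0$ otherwise, and $\Lambda(E,\theta)<0$
exactly when $E>\Omega(\theta)$. The counting statements follow from Lemma
4(b,c).

For the slope, Eq.~(\ref{third}) with $B=0$ can be rearranged as
$\av{v^2}-\av{w^2}\Delta^2/P=2\lambda x_p/\beta^2$. Since $u=1/x_p$,
Eq.~(\ref{dE}) gives
\begin{equation}
-\alpha^2\,\partial_E\Lambda(0,1)=2\lambda/\beta^2 .
\label{norm}
\end{equation}
This agrees with the two-group description \cite{MLC}, in which
$2\lambda/\beta^2$ is the squared norm of the soft mode. The implicit function
theorem now gives Eq.~(\ref{stiff}), with $D=\beta^2\zeta\Delta/\lambda$. The
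bounds $0<D<\Delta$ are $\Delta/2<\lambda<\Delta$. Theorem 1 is proved.

For Theorem 2 we must locate the global maximizers of $\Sigma_V$, with
estimates independent of $K$. From now on constants depend only on $\beta$. For
small $\epsilon$, the matrix $V$ is positive definite, and the absolute row
sums of $V^{-1}-\beta^{-2}I$ are $O(\epsilon)$. Then $\Sigma_V$ is the maximum
over a free vector $\Delta$ of
\begin{equation}
\Psi_V=-\frac12\Delta^TV^{-1}\Delta-\sum_s\left[\av{\ln\mu_s}_s
+\Delta_s\av w_s+\frac12\ln2\pi P_s
+\frac{\av{(h-\Delta_sm)^2}_s}{2P_s}\right].
\end{equation}
We maximize over the set where $(1-\epsilon)\beta^2\av{w^2}_s\le1$ for every
$s$. This set contains all physical profiles, is a product over the blocks, and
has $q_s\ge q_0$. Let $M_s=1+\av{h^2}_s+\Delta_s^2$. The difference
$\Psi_V-\sum_s\Psi(\mu_s,\Delta_s)$ is at most $C\epsilon\sum_sM_s$ in modulus.
By Eq.~(\ref{coer}), the maximizers form a non-empty compact set.

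Take a maximizer and let $M=\max_sM_s$. Replace one pair $(\mu_s,\Delta_s)$ by
a BM distribution and its parameter. The difference just mentioned changes by
at most $C\epsilon M$. This uses the bound on the row sums, the estimate
$P_s=\beta^2q_s+O(\epsilon)$, and the fact that the changes of $P_t$, $t\ne s$,
add up to at most $\beta^2\epsilon$. Maximality therefore implies
\[
\Psi(\mu_s,\Delta_s)\ge\Sigma(T)-C\epsilon M\qquad\text{for every }s .
\]
Applying Eq.~(\ref{coer}) to the block with $M_s=M$ shows that $M$ is bounded.
As $\epsilon\to0$, every pair $(\mu_s,\Delta_s)$ must then approach the compact
set of maximizers of $\Psi$ with $x_p\ge0$, uniformly in $s$, $K$ and $S$. By
Lemma 1, $\beta^2\av{w^2}_s\le1-c$ in all blocks once $\epsilon$ is small. Our
maximizers are thus strictly physical, and they are exactly the maximizers
among physical profiles.

No constraint is active, so the variation that led to Eq.~(\ref{saddle}) shows
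that they are stationary in the sense of Eq.~(\ref{stat}). The $\lambda_s$ are
bounded because $M$ is. The $\mu_s$ consequently have uniformly Gaussian tails,
and their second moments also approach those of BM distributions. Hence
$(\alpha_s,\zeta_s)$ approaches the set of BM values
$(\Delta,2\lambda-\Delta)/\beta^2$. By Lemma 1, $\alpha_s$ and $\zeta_s$ lie
between two positive constants. The coefficients $\Lambda_s(0,1)$ are bounded.

The first term of Eq.~(\ref{elastic}) is now comparable to $f^T(I-S)f$. The
second is smaller by a factor $O(\epsilon)$, since
$e_s^2\le C\epsilon\sum_tS_{st}(f_s-f_t)^2$. By the min-max principle, the
$j$th smallest eigenvalue of $\cQ_0$ is comparable to $1-\theta_j$.

Because $\beta^2\av{w^2}_s\le1-c$, Eq.~(\ref{adm}) is a contraction in the
maximum norm near $B=0$. It defines admissible pairs for $|E|\le E_0$, with
bounded $u$, where $E_0$ depends only on $\beta$. By Eq.~(\ref{dE}), each
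eigenvalue of $\cQ_E$ decreases on this interval at a rate between $1$ and $C$.
Since $1-\theta_j\le2\epsilon$, for small $\epsilon$ the $j$th eigenvalue
crosses zero at a single point $\Omega_j<E_0$, and
\[
c\,(1-\theta_j)\le\Omega_j\le C\,(1-\theta_j).
\]
If the BM distribution is unique, all block parameters tend to the same values
as $\epsilon\to0$. Equations (\ref{dE}), (\ref{elastic}) and (\ref{norm}) then
give $\Omega_j=[D+o(1)](1-\theta_j)$, uniformly.

Apply Lemma 4(c) to each maximizer, at $E=E_0$ and at points within $\eta$ of
each $\Omega_j$ on either side. Finitely many of the resulting neighbourhoods
cover the set of maximizers. Outside their union the supremum of $\Sigma_V$ is
strictly smaller than its maximum. By Lemma 4(a,b), the solutions outside the
union form an exponentially small fraction of the mean count, and so do the
exceptions inside it. This proves Eq.~(\ref{two}) and Theorem 2.

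Some questions remain open. We have not proved that the BM distribution is
unique, nor that the uniform profile of Theorem 1 maximizes the count. At
strong coupling our result therefore describes that class of solutions only.
The counts are annealed, as are those of BM and ABM. Finally, the blocks become
large before the lattice does. At fixed $n$, fluctuations could push some of
the longest-wavelength modes below zero, and our estimates do not determine how
many.

We conclude that the stability found by ABM is not confined to the fully
connected model. Weak coupling lifts all but one of the null modes of a
connected system, at every temperature below $T_c$, and it lifts them in the
stable direction.

\begin{thebibliography}{99}
\bibitem{BM} A. J. Bray and M. A. Moore, J. Phys. C {\bf 13}, L469 (1980).
\bibitem{TAP} D. J. Thouless, P. W. Anderson and R. G. Palmer, Phil. Mag.
{\bf 35}, 593 (1977).
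\bibitem{ABM} T. Aspelmeier, A. J. Bray and M. A. Moore, Phys. Rev. Lett.
{\bf 92}, 087203 (2004); cond-mat/0309113.
\bibitem{CGP} A. Cavagna, I. Giardina and G. Parisi, Phys. Rev. Lett.
{\bf 92}, 120603 (2004).
\bibitem{PR} G. Parisi and T. Rizzo, J. Phys. A {\bf 37}, 7979 (2004);
cond-mat/0401509.
\bibitem{YM} J. Yeo and M. A. Moore, Phys. Rev. Lett. {\bf 93}, 077201 (2004).
\bibitem{MLC} M. M\"uller, L. Leuzzi and A. Crisanti, Phys. Rev. B {\bf 74},
134431 (2006); cond-mat/0607613.
\bibitem{DL} T. De Chirico and L. Leuzzi, arXiv:2609.04006.
\bibitem{KD} J. Kent-Dobias, arXiv:2606.28298.
\bibitem{FMM} Z. Fan, S. Mei and A. Montanari, Ann. Probab. {\bf 49}, 1 (2021).
\bibitem{BCG} D. Belius, F. Concetti and G. Genovese, arXiv:2401.08529.
\bibitem{GSS} S. Gufler, A. Schertzer and M. A. Schmidt, arXiv:2209.08985.
\bibitem{Bou} J. Boursier, arXiv:2604.20660.
\bibitem{BCMT} A. Barra, P. Contucci, E. Mingione and D. Tantari, Ann. Henri
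Poincar\'e {\bf 16}, 691 (2015).
\bibitem{Plefka} T. Plefka, J. Phys. A {\bf 15}, 1971 (1982).
\bibitem{CLPR} A. Crisanti, L. Leuzzi, G. Parisi and T. Rizzo, Phys. Rev. B
{\bf 68}, 174401 (2003); cond-mat/0307082.
\bibitem{Sommers} H.-J. Sommers, Z. Phys. B {\bf 31}, 301 (1978).
\bibitem{AT} R. J. Adler and J. E. Taylor, {\em Random Fields and Geometry}
(Springer, 2007), Ch.~2. Of two bounded Gaussian processes with the same mean,
the one with the larger mean square increments has the larger mean supremum.
\bibitem{AW} J.-M. Aza\"{\i}s and M. Wschebor, {\em Level Sets and Extrema of
Random Processes and Fields} (Wiley, 2009), Ch.~6. For a smooth Gaussian field
$G$ with non-degenerate marginals, the mean number of zeros is the integral of
the density of $G(m)$ at zero times $\EE[\,|\det\nabla G(m)|\mid G(m)=0]$.
\bibitem{BBM} G. Ben Arous, P. Bourgade and B. McKenna, Probab. Math. Phys.
{\bf 3}, 731 (2022).
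\end{thebibliography}

\end{document}
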